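\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\ig}{\mathsf g}
\newcommand{\ih}{\mathsf h}

\title{Robust Policy Evaluation under $k$ Linear Constraints:\\
The Exponent of Policy Iteration Is $\lfloor k/3\rfloor+2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy iteration for evaluating a policy in a robust Markov decision
process with $S$ states and fixed discount, when each uncertainty set is cut
out of the probability simplex by $k$ linear inequalities. For every fixed
$k\ge2$, we construct instances of polynomial encoding length on which the
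method takes $\Omega(S^{\lfloor k/3\rfloor+2})$ iterations. We also prove that
it never takes more than $O(S^{\lfloor k/3\rfloor+2}\min\{S,\log L\})$
iterations, where $L$ is the encoding length. Thus three constraints cost one
factor of $S$. The bound that follows from earlier work is $O(S^{k+2})$.
For these sets, the results determine the best possible value of the iteration
parameter in the complexity analysis of Zhong and Ye, up to the factor
$\min\{S,\log L\}$. Both bounds extend to turn-based stochastic games.
\end{abstract}

\section{Introduction}

A robust Markov decision process (RMDP) replaces each transition distribution
by an uncertainty set and judges a policy by its worst-case return
\cite{Iyengar,NEG}. Evaluating a single policy is then an optimization
problem, namely an MDP in which nature chooses one distribution at every
state. Howard's policy iteration solves this MDP without listing nature's
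choices, because it only minimizes linear functions over the sets.

Zhong and Ye \cite{ZY} analyze this method through a parameter $\mathsf G$
that counts the binary scales of an error bound. At fixed discount, an
evaluation takes $O(1+\mathsf G)$ iterations. They obtain $\mathsf G=O(S)$ for
$\ell_1$ and interval sets and $\mathsf G=O(S^4)$ for weighted $\ell_1$ and
Wasserstein balls. They ask for tighter bounds and for further classes of
uncertainty sets.

Their $O(S^4)$ bounds rely on the presence of a single budget constraint.
The first example of their model, the simplex intersected with $k$ halfspaces
\cite{WE}, receives no bound on $\mathsf G$. Such sets express $k$ moment or
expected-cost conditions on the next state. Each has $O(S^{k+1})$ vertices, so
the bounds for ordinary MDPs \cite{HMZ,Scherrer} give $O(S^{k+2})$ iterations.
This leaves two questions.
\begin{center}
\textbf{Q1:} Must the exponent of $S$ grow with the number of constraints?\\[3pt]
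\textbf{Q2:} If so, at what rate?
\end{center}
Polyhedral combinatorics suggests the rate $1/2$. Nature's dual LP has $k+1$
variables, and a $d$-dimensional polytope with $S$ facets has
$O(S^{\lfloor d/2\rfloor})$ vertices \cite{McMullen}. This order is attained
even by two-dimensional projections \cite{AZ}. We show that the correct rate
is $1/3$.

\subsection{Our contributions}

Fix $k\ge2$ and a rational discount $\gamma\in(0,1)$.
\begin{itemize}
\item \textbf{Lower bound.} We construct RMDPs of polynomial encoding length
on which one policy evaluation takes $\Omega(S^{\lfloor k/3\rfloor+2})$
iterations (Theorem~\ref{thm:lower}). The instances have fixed rewards and no
auxiliary variables. In particular, neither $\mathsf G$ nor the number of
iterations has a bound of the form $f(k)S^{O(1)}$.

\item \textbf{Matching exponent.} Every evaluation that selects vertices takes
$O(S^{\lfloor k/3\rfloor+2}\min\{S,\log L\})$ iterations
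(Theorem~\ref{thm:upper}). For inputs of polynomial length, this matches the
lower bound up to a factor $\log S$. Independently of the input length, it
matches up to a factor $S$.
\end{itemize}
Section~\ref{sec:cons} transfers both bounds to $\mathsf G$ and to games.
Table~\ref{tab} compares the exponents.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
Number of constraints & 2 & 3 & 4 & 5 & 6 & 9 & $k$\\
\midrule
Vertex counting with \cite{HMZ,Scherrer} & 4 & 5 & 6 & 7 & 8 & 11 & $k+2$\\
Theorems~\ref{thm:lower} and~\ref{thm:upper} & 2 & 3 & 3 & 3 & 4 & 5 &
$\lfloor k/3\rfloor+2$\\
\bottomrule
\end{tabular}
\caption{Exponent of $S$ in the number of iterations. The last row is tight up
to a factor $\min\{S,\log L\}$.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Upper bounds at fixed discount.}
Ye \cite{Ye} proves that policy iteration is strongly polynomial for MDPs at
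fixed discount, and \cite{HMZ,Scherrer} sharpen the bound. Asadi et al.\
\cite{AsadiA,AsadiB} treat $\ell_\infty$ and $\ell_1$ uncertainty. The closest
work is \cite{ZY}. From it we take the algorithm, its error inequalities, and
the idea of studying distributions that are optimal for a perturbation of the
true value vector. Our results concern policy iteration. Other methods solve
polyhedral state-action rectangular RMDPs in polynomial time \cite{SP}, and a
strongly polynomial LP algorithm has been announced (see
\cite[Section~3.1]{Elder}). We use neither.

\paragraph{Lower bounds.}
The exponential lower bounds for Howard's method in \cite{Fearnley,HDJ,ZYb}
use undiscounted criteria or discounts tending to one. At fixed discount, the
lower bounds for RMDPs that we know from the literature are linear in $S$
\cite[Appendix~D]{AsadiB}.

\paragraph{Central paths and scale counting.}
Two of the three variables in each level of our construction form a base-$m$
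version of the recursion that Allamigeon, Benchimol, Gaubert, and Joswig
\cite{ABGJ} use to build long central paths. The third variable prevents
policy iteration from jumping over the resulting breakpoints. The coordinate
maxima in our upper bound are the max central path of \cite{ADLNV}, and our
norms are the weighted least-squares norms of interior-point methods.
Lemma~\ref{lem:pigeon} is a pigeonhole argument in the style of Siegel's
lemma. Its role resembles that of the bounds on scales of signed subset sums
in \cite{Radzik,AsadiA}.

\paragraph{Notation.}
Vectors and matrices are bold, and vector inequalities hold in each
coordinate. We write $\Delta(\mathcal S)$ for the probability simplex and
$\bv e_i$ for a standard basis vector. The constant in $O_k(\cdot)$ depends
only on $k$. Throughout,
\[
  \ell=\lfloor k/3\rfloor .
\]

\section{Preliminaries}

\subsection{RMDPs with $k$ constraints}

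Consider a state-action rectangular RMDP with rational data, $S$ states,
discount $\gamma\in(0,1)$, and encoding length $L$. After a deterministic
policy is fixed, each state $s\in\mathcal S$ has a reward $r_s$ and a nonempty
uncertainty set $\mathcal U_s$. In a \emph{$k$-constraint RMDP}, every
uncertainty set has the form
\begin{equation}\label{eq:set}
  \mathcal U=\{\bv p\in\Delta(\mathcal S):\bv B\bv p\le\bv c\},
  \qquad \bv B\in\mathbb Q^{k\times S},\quad \bv c\in\mathbb Q^k .
\end{equation}
Different sets may have different $\bv B$ and $\bv c$, and zero rows are
allowed. The robust value $\bv v$ of the policy is the unique solution of
\[
  v_s=r_s+\gamma\min_{\bv p\in\mathcal U_s}\bv p^\top\bv v,
  \qquad s\in\mathcal S .
\]

\subsection{Policy evaluation by policy iteration}

We study the following procedure, which is Algorithm~2 of \cite{ZY}.

\begin{quote}
\textbf{Algorithm 1.} Choose $\bv p^0_s\in\mathcal U_s$ for every $s$. For
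$t=0,1,\ldots$:
\begin{enumerate}
\item Solve $\bv u^t=\bv r+\gamma\bv P^t\bv u^t$, where $\bv P^t$ has rows
$\bv p^t_s$.
\item For every $s$, choose $\bv p^{t+1}_s\in\mathcal U_s$ minimizing
$\bv p^\top\bv u^t$.
\item If $\bv r+\gamma\bv P^{t+1}\bv u^t=\bv u^t$, return $\bv u^t$.
\end{enumerate}
\end{quote}
In \cite{ZY}, the initial distributions are minimizers at the zero value
vector. With fixed rewards, every feasible choice qualifies.

Let $E_t=\|\bv u^t-\bv v\|_\infty$. The algorithm stops exactly when $E_t=0$.
Define
\[
  \gap_s(\bv p)=\bv p^\top\bv v-\min_{\bv p'\in\mathcal U_s}\bv p'^\top\bv v,
  \qquad g_t=\max_s\gap_s(\bv p_s^{t+1}).
\]
We use the standard inequalities \cite[Section~4]{ZY}
\begin{equation}\label{eq:standard}
  \gamma g_t\le E_{t+1}\le\frac{\gamma g_t}{1-\gamma},
  \qquad E_{t+1}\le\gamma E_t .
\end{equation}
The first two hold because
$(\bv I-\gamma\bv P^{t+1})(\bv u^{t+1}-\bv v)$ has the nonnegative entries
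$\gamma\gap_s(\bv p^{t+1}_s)$. The last holds because $\bv u^{t+1}$ lies
between $\bv v$ and the Bellman update of $\bv u^t$. In particular,
$g_t\le E_t$. As in \cite{ZY}, let $T_\gamma$ be the least positive integer
with $\gamma^{T_\gamma}<(1-\gamma)/2$.

\section{The lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\gamma\in(0,1)$ be rational, and let $k\ge2$, $m\ge2$, and
$S\ge3(\ell+1)m+5$ be integers. There are a $k$-constraint RMDP with $S$
states and one action per state, and a choice of initial vertices, for which
Algorithm~1 performs more than
\[
  \tfrac12(m-1)m^{\ell+1}
\]
iterations, however ties are broken. For fixed $k$ and $\gamma$, the encoding
length is polynomial in $S$, and the largest admissible $m$ gives
$\Omega(S^{\ell+2})$ iterations.
\end{theorem}

The error in our instance is a scalar $w$, which nature's minimization at a
decision state maps to approximately a multiple of $\varphi(w)$, for a concave
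function $\varphi$. The next error is at least a fixed multiple of the
intercept of the line that nature selects. If $\varphi(w)/w$ drops noticeably
at many well-separated scales, the algorithm must visit a constant fraction of
these scales. Section~\ref{sec:functions} constructs such functions, and
Section~\ref{sec:embed} realizes them by sets of the form~\eqref{eq:set}.

We use the constants
\begin{gather*}
  K=m^{\ell+1},\quad k'=\max\{1,3\ell\},\quad
  \varepsilon=\frac1{4k'(K+1)},\quad
  \eta=\frac{\varepsilon}{2(K+1)},\quad
  \kappa=\gamma^2\Bigl(\frac\gamma2\Bigr)^m,\\
  \tau=\Bigl\lceil\frac4{\kappa\eta}\Bigr\rceil,\qquad
  h_j=m(2m)^j,\qquad q_j=\tau^{h_j},\qquad \Lambda=q_{\ell+1}.
\end{gather*}
Note that $k'\le k$ and $\tau\ge32k'(K+1)^2$.

\subsection{Concave functions with many separated drops}\label{sec:functions}

Fix $b\in\{0,\ldots,m-1\}$. All minima below are over $a\in\{0,\ldots,m-1\}$.
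For $X,Y\ge0$ and $1\le j\le\ell$, define
\begin{equation}\label{eq:rec}
\begin{gathered}
  \Phi_0^b(X,Y)=\min_a\bigl\{\tau^{bm+a+1}Y+(m-1-a)X\bigr\},\\
  \Phi_j^b(X,Y)=\min_a\bigl\{q_j^{a}\,\Phi^b_{j-1}(X',Y')+(m-1-a)m^jX\bigr\},\\
  \text{where}\quad X'=\min_a\{q_j^{-a}X+q_j^aY\},\qquad
  Y'=\min_a\{q_j^{-a-1}X+q_j^aY\}.
\end{gathered}
\end{equation}
These functions are nondecreasing and positively homogeneous. Passing to
$(X',Y')$ removes the leading digit of $\log_\tau(X/Y)$. The factor $q_j^a$ in
$\Phi^b_j$ restores the magnitude lost in that step.

For $0\le i<K$ with base-$m$ expansion $i=\sum_{j=0}^\ell a_jm^j$, put
\[
  \nu(b,i)=1+bm+a_0+\sum_{j=1}^{\ell}2a_jh_j .
\]
Since $m^2<h_1$ and $h_{j+1}=2mh_j$, we have $1\le\nu(b,i)<h_{j+1}$ whenever
$i<m^{j+1}$. It follows that $\nu(b,i)$ determines $b$ and $i$.

\begin{lemma}[Values at the sample points]\label{lem:values}
If $0\le j\le\ell$, $0\le i<m^{j+1}$, and $X=\tau^{\nu(b,i)}Y>0$, then
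\[
  (m^{j+1}-i)X\le\Phi^b_j(X,Y)\le(1+1/\tau)^j(m^{j+1}-i)X .
\]
\end{lemma}

\begin{proof}
For $j=0$, the term $a=i$ equals $(m-i)X$. Earlier terms are at least
$(m-i)X$, and later terms are at least $\tau X\ge mX$.

For $j\ge1$, write $i=am^j+i'$ with $0\le i'<m^j$. Put $q=q_j$,
$\hat X=q^{-a}X$, and $\hat Y=q^aY$. Then
$\hat X/\hat Y=\tau^{\nu(b,i')}\in[\tau,q/\tau]$.
In the minimum defining $X'$, term $a$ equals $\hat X+\hat Y$, earlier terms
are at least $\hat X$, and later terms are at least $q\hat Y\ge\hat X$.
In the minimum defining $Y'$, term $a$ equals $\hat X/q+\hat Y$, earlier terms
are at least $\hat X\ge\hat Y$, and later terms are at least $\hat Y$. Hence
\[
  (\hat X,\hat Y)\le(X',Y')\le(1+1/\tau)(\hat X,\hat Y).
\]
Monotonicity, homogeneity, and the induction hypothesis give
\[
  (m^j-i')X\le q^a\Phi^b_{j-1}(X',Y')\le(1+1/\tau)^j(m^j-i')X .
\]
Since $m^j-i'+(m-1-a)m^j=m^{j+1}-i$, term $a$ of $\Phi^b_j$ satisfies both
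claimed bounds. Earlier terms are at least $(m-a)m^jX\ge(m^{j+1}-i)X$, and
later terms are at least $qX\ge KX$.
\end{proof}

Set $\varphi_b(w)=\min\{\Phi^b_\ell(w,1),(K+1)w\}$. The ratio $\varphi_b(w)/w$
is nonincreasing, because $\Phi^b_\ell(w,1)/w=\Phi^b_\ell(1,1/w)$. Our choice
of $\tau$ ensures $K((1+1/\tau)^\ell-1)\le1/2$, so Lemma~\ref{lem:values}
gives
\begin{equation}\label{eq:sample}
  K-i\le\frac{\varphi_b(w)}{w}\le K-i+\frac12
  \qquad\text{at }w=\tau^{\nu(b,i)},\quad 0\le i<K .
\end{equation}

\subsection{Construction of the RMDP}\label{sec:embed}

\paragraph{Step 1. A triangular system of inequalities.}
For $\ell\ge1$, let $(X_j,Y_j)$ and $Z_j$ denote the arguments and the value of
$\Phi^b_j$ in~\eqref{eq:rec}, with $(X_\ell,Y_\ell)=(w,1)$. List the variables
\[
  X_{\ell-1},Y_{\ell-1},\ldots,X_0,Y_0,Z_0,\ldots,Z_{\ell-1}
\]
as $\lambda_1,\ldots,\lambda_{k'}$. For $\ell=0$, put $X_0=w$ and use the
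single variable $\lambda_1=Y_0$, subject to $Y_0\le1$. In both cases, call
$\lambda_{k'+1}=Z_\ell$ the \emph{output}. Replace each minimum by $m$
inequalities and add $Z_\ell\le(K+1)w$. This gives at most $(3\ell+1)m+2$
inequalities, indexed by $j\in\mathcal C$, of the form
\begin{equation}\label{eq:system}
  \lambda_{i(j)}\le\alpha_jw+\beta_j+\bv f_{jb}^\top\boldsymbol\lambda,
  \qquad \boldsymbol\lambda=(\lambda_1,\ldots,\lambda_{k'}).
\end{equation}
All coefficients are nonnegative, and $\bv f_{jb}$ is supported on indices
smaller than $i(j)$. Only coefficients of $Y_0$ depend on $b$, so $\alpha_j$
and $\beta_j$ do not. For $w\ge0$, the system has a greatest solution. Its
output is $\varphi_b(w)$, and its other coordinates are at least one
by~\eqref{eq:rec}.

Define a scale $s_j$ for each inequality. If it bounds the output, let
$s_j=\eta$. Otherwise let $s_j=1/\alpha_j$ if $\alpha_j>0$ and $s_j=\Lambda$
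if $\alpha_j=0$. In all cases $s_j\alpha_j\in[0,1]$.

\paragraph{Step 2. The states.}
A fixed distribution with masses $\theta$ and $1-\theta$ on two states $x,y$ is
described by the two inequalities $p_x\ge\theta$ and $p_y\ge1-\theta$, so it
has the form~\eqref{eq:set}. We use the following states. Rewards are zero
unless specified.
\begin{itemize}
\item Two absorbing states $\bot$ and $\top$, where $\top$ has reward
$\Lambda/\kappa$.
\item Decision states $d_0,\ldots,d_{m-1}$, whose sets are defined in Step~3.
\item States $o_0,\ldots,o_m$. For $b<m$, state $o_b$ moves to $d_b$ and
$o_{b+1}$ with probability $1/2$ each. State $o_m$ has the set
$\{\bv p\in\Delta(\mathcal S):p_\bot+p_\top\ge1\}$.
\item One state for each $j\in\mathcal C$. It has reward $s_j\beta_j$ and moves
to $o_0$ with probability $s_j\alpha_j$ and to $\bot$ otherwise.
\end{itemize}
These are at most $3(\ell+1)m+5$ states. We add absorbing states to reach $S$.

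Every feasible choice of distributions has a value $\bv u\ge\bv 0$. With
$w=\gamma u_{o_0}$, it satisfies
\begin{align}
  u_j&=s_j(\alpha_jw+\beta_j),\qquad j\in\mathcal C,\label{eq:form}\\
  w&=\gamma\sum_{b<m}(\gamma/2)^{b+1}u_{d_b}+\gamma(\gamma/2)^mu_{o_m}.
  \label{eq:hub}
\end{align}

\paragraph{Step 3. The decision states.}
Let $\mathcal U_{d_b}=\{\bv p\in\Delta(\mathcal S):\bv B^b\bv p\le\bv 0\}$,
where $\bv B^b$ has $k'$ rows and columns
\[
  \bv B^b_j=\begin{cases}
    s_j(\bv f_{jb}-\bv e_{i(j)}),& j\in\mathcal C,\ i(j)\le k',\\
    \eta\,\bv f_{jb},& j\in\mathcal C,\ i(j)=k'+1,\\
    \Lambda\bv e_1,& j\notin\mathcal C .
  \end{cases}
\]
The set is nonempty because the column of $Z_\ell\le(K+1)w$ is zero. Define the
slope and intercept of a distribution by
\[
  \alpha(\bv p)=\sum_{j\in\mathcal C}p_js_j\alpha_j,\qquad
  \beta(\bv p)=\sum_{j\in\mathcal C}p_js_j\beta_j .
\]

\begin{lemma}[Minimization at a decision state]\label{lem:embed}
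\leavevmode
\begin{enumerate}
\item[(i)] If $\bv u\ge\bv 0$ satisfies~\eqref{eq:form} with $w\ge0$, then
$\min_{\bv p\in\mathcal U_{d_b}}\bv p^\top\bv u\le\eta\varphi_b(w)$.
\item[(ii)] If $\bv p\in\mathcal U_{d_b}$ and $0\le w\le\Lambda$, then
$\alpha(\bv p)w+\beta(\bv p)\ge\eta(\varphi_b(w)-w/4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mu\ge0$ be the minimum. LP duality gives
$\boldsymbol\lambda\ge\bv 0$ with
$u_j+\boldsymbol\lambda^\top\bv B^b_j\ge\mu$ for all $j$. Then
$\boldsymbol\lambda$, together with the output $\mu/\eta$,
satisfies~\eqref{eq:system}. Hence $\mu/\eta\le\varphi_b(w)$.

(ii) Define $u_j$ by~\eqref{eq:form} on $\mathcal C$ and set $u_j=0$
elsewhere. Let $\bar{\boldsymbol\lambda}$ be the greatest solution
of~\eqref{eq:system}, and put $\lambda_i=(1-\varepsilon)^i\bar\lambda_i$ for
$i\le k'$. We bound $u_j+\boldsymbol\lambda^\top\bv B^b_j$ from below in each
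of the three cases.

If $j\in\mathcal C$ and $i=i(j)\le k'$, let
$R_j=\alpha_jw+\beta_j+\bv f_{jb}^\top\bar{\boldsymbol\lambda}$. Then
$R_j\ge\bar\lambda_i\ge1$, so $s_jR_j\ge w$ for either choice of $s_j$. Thus
\[
  u_j+\boldsymbol\lambda^\top\bv B^b_j
  \ge s_j\bigl((1-\varepsilon)^{i-1}-(1-\varepsilon)^i\bigr)R_j
  \ge\varepsilon w/2=\eta(K+1)w\ge\eta\varphi_b(w).
\]
If $j\notin\mathcal C$, the expression equals
$\Lambda\lambda_1\ge w/2\ge\eta\varphi_b(w)$. If $j$ bounds the output, it is
at least $\eta(1-k'\varepsilon)\varphi_b(w)\ge\eta(\varphi_b(w)-w/4)$.
Averaging with the weights $p_j$ and using
$\boldsymbol\lambda^\top\bv B^b\bv p\le0$ proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Write $w_t=\gamma u^t_{o_0}$ and $w^\star=\gamma v_{o_0}$.

\medskip\noindent\textbf{Initial and final values.}
We have $v_{o_m}=0$, and Lemma~\ref{lem:embed}(i) gives
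$v_{d_b}\le\eta(K+1)w^\star\le w^\star$. Equation~\eqref{eq:hub} then gives
$w^\star\le\gamma w^\star$, so $w^\star=0$. The algorithm therefore cannot stop
while $w_t>0$. Let $o_m$ initially move to $\top$, and choose arbitrary initial
vertices elsewhere. Then $w_0\ge\Lambda$ by~\eqref{eq:hub}.

\medskip\noindent\textbf{One iteration.}
Call $\nu=\nu(b,i)$ \emph{good} if the digit $a_0$ of $i$ is at most $m-2$.
In this case $\nu+1=\nu(b,i+1)<h_{\ell+1}$. We claim that
\begin{equation}\label{eq:step}
  w_t\ge\tau^{\nu+1}\quad\Longrightarrow\quad w_{t+1}\ge\tau^{\nu-1}
  \qquad\text{for every good }\nu .
\end{equation}
Let $\bv p=\bv p^{t+1}_{d_b}$. By Lemma~\ref{lem:embed}(i),
$\alpha(\bv p)w_t\le\bv p^\top\bv u^t\le\eta\varphi_b(w_t)$. Since
$\varphi_b(w)/w$ is nonincreasing, \eqref{eq:sample} at $\tau^{\nu+1}$ gives
\[
  \alpha(\bv p)\le\eta\bigl(K-i-\tfrac12\bigr).
\]
Lemma~\ref{lem:embed}(ii) and~\eqref{eq:sample} at $\tau^\nu$ give
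\[
  \alpha(\bv p)\tau^\nu+\beta(\bv p)\ge\eta\bigl(K-i-\tfrac14\bigr)\tau^\nu .
\]
Hence $\beta(\bv p)\ge\eta\tau^\nu/4$. Since
$u^{t+1}_{d_b}\ge\gamma\beta(\bv p)$, equation~\eqref{eq:hub} yields
$w_{t+1}\ge\kappa\beta(\bv p)\ge\tau^{\nu-1}$. This proves~\eqref{eq:step}.

\medskip\noindent\textbf{Iteration count and encoding length.}
There are $M=(m-1)m^{\ell+1}$ good integers $\nu_1>\cdots>\nu_M$. We have
$w_0\ge\tau^{\nu_1+1}$ and $\nu_i-1\ge\nu_{i+2}+1$. By~\eqref{eq:step} and
induction, $w_t\ge\tau^{\nu_{2t+1}+1}>0$ whenever $2t+1\le M$. Thus at least
$M/2$ iterations precede the stopping iteration. For fixed $k$ and $\gamma$,
we have $\log\tau=O(m)$ and $h_{\ell+1}=O(m^{\ell+2})$, so every coefficient
has $O(m^{\ell+3})$ bits.
\end{proof}

The only requirement on the initialization is that $o_m$ selects $\top$. The
set at $o_m$ is symmetric in its two vertices. Hence any deterministic rule
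that selects a vertex from the description of the set alone meets this
requirement, after the roles of $\top$ and $\bot$ are exchanged if necessary.

\section{The upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $k\ge1$, and suppose that Algorithm~1 always selects vertices of the
uncertainty sets. On every $k$-constraint RMDP and from every initial choice,
it stops after
\[
  O_k\bigl(T_\gamma\,S^{\ell+2}\min\{S,\log L\}\bigr)
\]
iterations.
\end{theorem}

The main step concerns a single set. Fix $\mathcal U$ as in~\eqref{eq:set} and
$\bv v\in\mathbb R^S$. Put $v_{\min}=\min_{\bv p\in\mathcal U}\bv p^\top\bv v$,
$\gap(\bv p)=\bv p^\top\bv v-v_{\min}$, and $n=S+k+2$. For $\Gamma\ge4n^2$,
call a real number $\sigma$ \emph{$\Gamma$-critical} if there are
$\bv p\in\mathcal U$ and $\bv u\in\mathbb R^S$ such that
\begin{equation}\label{eq:critical}
  \gap(\bv p)=\Gamma^\sigma,\qquad
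  \|\bv u-\bv v\|_\infty\le\Gamma^{\sigma+1},\qquad
  \bv p\in\operatorname*{arg\,min}_{\bv p'\in\mathcal U}\bv p'^\top\bv u .
\end{equation}
A finite set of reals is \emph{separated} if any two of its elements differ by
at least one.

\begin{proposition}[Number of critical scales]\label{prop:critical}
For every $\Gamma\ge4n^2$, a separated set of $\Gamma$-critical numbers has at
most $N:=40(8n+8)^{\ell+1}$ elements.
\end{proposition}

To prove this, we attach to each $\sigma$ a norm on a space of dimension at
most $k+2$. We follow two subspaces, one on which the norm is nearly constant
and one on which it decays nearly as $\Gamma^{-\sigma}$. We cut the range of
$\sigma$ into $O(n)$ pieces. On each piece that still contains many critical
numbers, the first subspace gains two dimensions and the second gains one.
This can happen only $\ell$ times.

\subsection{Norms attached to a scale}

Fix $\Gamma$. Let $\mathcal K$ be the cone of vectors
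$\bv x=(\bv p,\bv s,x_\ig,x_\ih)\ge\bv 0$ satisfying the $k+2$ equations
\begin{equation}\label{eq:cone}
  \bv 1^\top\bv p-x_\ih=0,\qquad
  \bv B\bv p+\bv s-x_\ih\bv c=\bv 0,\qquad
  \bv v^\top\bv p-v_{\min}x_\ih-x_\ig=0 .
\end{equation}
Its points with $x_\ih=1$ correspond to the distributions in $\mathcal U$, and
$x_\ig$ is then the gap. Only the origin has $x_\ih=0$.

We may assume that a critical number exists. Delete the coordinates that
vanish on all of $\mathcal K$, and let $J$ index the remaining ones. Then
$|J|\le n$ and $\ig,\ih\in J$. Let $J_1\subseteq J$ consist of $\ih$ and the
remaining coordinates of $\bv p$. Write~\eqref{eq:cone} as
$\sum_{j\in J}x_j\bv a_j=\bv 0$, and let $V$ be the span of the $\bv a_j$.
Thus $\dim V\le k+2$. Define
\[
  \bar x_j(\sigma)=\max\{x_j:\bv x\in\mathcal K,\ x_\ih\le1,\
  x_\ig\le\Gamma^\sigma\}>0 .
\]
This function is nondecreasing. Since $\mathcal K$ is a cone,
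$\Gamma^{-\sigma}\bar x_j(\sigma)$ is nonincreasing. Moreover,
$\bar x_j\le1$ for $j\in J_1$, $\bar x_\ih=1$, and
$\bar x_\ig(\sigma)=\Gamma^\sigma$ for critical $\sigma$. The formula
\begin{equation}\label{eq:norm}
  \|\bv f\|_\sigma=\min\Bigl\{\Bigl(\sum_{j\in J}
  \xi_j^2/\bar x_j(\sigma)^2\Bigr)^{1/2}:\sum_{j\in J}\xi_j\bv a_j=\bv f\Bigr\}
\end{equation}
defines a Euclidean norm on $V$.

For each critical $\sigma$, fix $\bv p$ and $\bv u$ as in~\eqref{eq:critical},
and let $\bv x^\sigma\in\mathcal K$ be the point corresponding to $\bv p$.
Then $\bv x^\sigma\le\bar{\bv x}(\sigma)$. The next lemma shows that this
distribution cannot be approximately reproduced with a much smaller gap.

\begin{lemma}[No cheaper copy]\label{lem:copy}
Let $\sigma$ be critical. Suppose that $\bv y\ge\bv 0$ satisfies
$y_\ig\le\Gamma^{\sigma-2}$ and $|y_j-x^\sigma_j|\le\Gamma^{-2}$ for all
$j\in J_1$. Then $\|\sum_jy_j\bv a_j\|_\sigma>\Gamma^{-2}$.
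\end{lemma}

\begin{proof}
Otherwise $\sum_jy_j\bv a_j=\sum_j\xi_j\bv a_j$ with
$|\xi_j|\le\Gamma^{-2}\bar x_j(\sigma)$. The sum of maximizers defining the
numbers $\bar x_j(\sigma)$ is a point $\hat{\bv x}\in\mathcal K$ with
$\bar{\bv x}(\sigma)\le\hat{\bv x}\le n\bar{\bv x}(\sigma)$. Put
$\bv z=\bv y-\boldsymbol\xi+\Gamma^{-2}\hat{\bv x}$. Then
\[
  \bv 0\le\bv z-\bv y\le(n+1)\Gamma^{-2}\bar{\bv x}(\sigma),
  \qquad \bv z\in\mathcal K .
\]
Hence $z_\ig\le(n+2)\Gamma^{\sigma-2}$ and
$|z_j-x_j^\sigma|\le(n+2)\Gamma^{-2}$ on $J_1$. Since $\bv p$ is optimal for
$\bv u$, the linear function
\[
  \psi(\bv x)=x_\ig+\sum_{j\in J_1\setminus\{\ih\}}(u_j-v_j)x_j
  -\bigl(\Gamma^\sigma+(\bv u-\bv v)^\top\bv p\bigr)x_\ih
\]
is nonnegative on $\mathcal K$ and vanishes at $\bv x^\sigma$. However,
\[
  \Gamma^{-\sigma}\psi(\bv z-\bv x^\sigma)
  \le-1+(n+2)\Gamma^{-2}\bigl(2+(S+1)\Gamma\bigr)
  \le-1+\frac{n(n+2)}{\Gamma}<0,
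\]
which is a contradiction.
\end{proof}

\subsection{Splitting a range of scales}

We state the splitting step for general weights, because we apply it in both
directions. Let $\mathcal T$ be a finite totally ordered set with last element
$\sigma^*$. Let $\omega_j(\sigma)>0$, $j\in J$, be nondecreasing along this
order. Define $|\cdot|_\sigma$ by~\eqref{eq:norm} with $\omega_j$ in place of
$\bar x_j$. These norms are nonincreasing along the order. A subspace
$R\subseteq V$ is \emph{$\alpha$-stable} on a subset of $\mathcal T$ if
$|\bv f|_\sigma\le\Gamma^\alpha|\bv f|_{\sigma'}$ for all $\bv f\in R$ and all
$\sigma,\sigma'$ in that subset.

\begin{lemma}[Splitting]\label{lem:split}
Let $\alpha\ge0$ be an integer, let $R$ be $\alpha$-stable on $\mathcal T$, and
let $d\in\{1,2\}$. Put $\theta=\alpha+5$. Then $\mathcal T$ splits into at most
$2n+2$ blocks of consecutive elements. On each block, the set
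\[
  \mathcal A=\{j\in J:\omega_j(\sigma)\ge\Gamma^{-\theta}\omega_j(\sigma^*)\}
\]
is independent of $\sigma$, and one of the following holds.
\begin{enumerate}
\item[(I)] Some subspace of dimension $\dim R+d$ is $(2\alpha+11)$-stable on
the block.
\item[(II)] There is a subspace $W$ with $\dim W\le d-1$ and the following
property. For every $\sigma$ in the block and every $\bv x\in\mathcal K$ with
$\bv x\le\boldsymbol\omega(\sigma)$, some $\bv w\in W$ satisfies
\[
  \Bigl|\sum_{j\in\mathcal A}x_j\bv a_j-\bv w\Bigr|_\sigma\le\Gamma^{-4},
  \qquad
  |\bv w|_{\sigma'}\le\Gamma^{\theta+1}\ \text{ for all $\sigma'$ in the block.}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $R$ for the norm
$|\cdot|_{\sigma^*}$, and let $R^\perp$ be its kernel. Stability gives
\begin{equation}\label{eq:proj}
  |\Pi\bv f|_\sigma\le\Gamma^\alpha|\bv f|_{\sigma^*}
  \le\Gamma^\alpha|\bv f|_{\sigma'},
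  \qquad \bv f\in V,\quad \sigma,\sigma'\in\mathcal T .
\end{equation}
The set $\mathcal A$ only grows along the order, so it cuts $\mathcal T$ into
at most $n+1$ intervals. Fix one of them, with first element $\sigma_0$. On
this interval define
\[
  \chi(\sigma)=\max_{W\subseteq R^\perp,\ \dim W=d}\
  \min_{\bv w\in W\setminus\{\bv 0\}}\frac{|\bv w|_\sigma}{|\bv w|_{\sigma_0}},
\]
with $\chi=0$ if $\dim R^\perp<d$. The function $\chi$ is nonincreasing. Split
the interval into an initial block, where $\chi\ge\Gamma^{-\theta-5}$, and a
final block. Empty blocks are discarded.

\medskip\noindent\textbf{The initial block satisfies (I).}
Let $W$ attain the maximum at its last element $\sigma_1$. For $\bv w\in W$ and
$\sigma,\sigma'$ in the block,
\[
  |\bv w|_\sigma\le|\bv w|_{\sigma_0}\le\Gamma^{\theta+5}|\bv w|_{\sigma_1}
  \le\Gamma^{\theta+5}|\bv w|_{\sigma'} .
\]
For $\bv f\in R\oplus W$, apply this to $\bv w=\bv f-\Pi\bv f$.
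By~\eqref{eq:proj}, $|\bv w|_{\sigma'}\le2\Gamma^\alpha|\bv f|_{\sigma'}$, and
therefore
\[
  |\bv f|_\sigma\le\bigl(\Gamma^\alpha+2\Gamma^{\alpha+\theta+5}\bigr)
  |\bv f|_{\sigma'}\le\Gamma^{2\alpha+11}|\bv f|_{\sigma'} .
\]

\medskip\noindent\textbf{The final block satisfies (II).}
Let $\sigma_2$ be its first element. Choose a basis of $R^\perp$ that is
orthonormal for $|\cdot|_{\sigma_0}$ and orthogonal for $|\cdot|_{\sigma_2}$.
Let $W$ be spanned by the $d-1$ basis vectors of largest $\sigma_2$-norm, or
let $W=R^\perp$ if $\dim R^\perp<d$. Since
$\chi(\sigma_2)<\Gamma^{-\theta-5}$, all other basis vectors have
$\sigma_2$-norm less than $\Gamma^{-\theta-5}$.

Given $\sigma$ and $\bv x$, put
\[
  \bv f=\sum_{j\in\mathcal A}x_j\bv a_j=-\sum_{j\notin\mathcal A}x_j\bv a_j .
\]
On $\mathcal A$ we have
$x_j\le\omega_j(\sigma^*)\le\Gamma^\theta\omega_j(\sigma_0)$, and outside
$\mathcal A$ we have $x_j\le\Gamma^{-\theta}\omega_j(\sigma^*)$. The two
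representations of $\bv f$ thus give
\[
  |\bv f|_{\sigma_0}\le\sqrt n\,\Gamma^\theta,\qquad
  |\bv f|_{\sigma^*}\le\sqrt n\,\Gamma^{-\theta}.
\]
By~\eqref{eq:proj}, $\Pi\bv f$ has norm at most $\sqrt n\,\Gamma^{-5}$ at every
element of $\mathcal T$. Hence $\bv f'=\bv f-\Pi\bv f\in R^\perp$ satisfies
$|\bv f'|_{\sigma_0}\le2\sqrt n\,\Gamma^\theta$. Let $\bv w$ be the
$\sigma_0$-orthogonal projection of $\bv f'$ onto $W$. Then
$|\bv w|_{\sigma'}\le|\bv w|_{\sigma_0}\le\Gamma^{\theta+1}$ on the block, and
\[
  |\bv f-\bv w|_\sigma\le|\Pi\bv f|_\sigma+|\bv f'-\bv w|_{\sigma_2}
  \le\sqrt n\,\Gamma^{-5}+\Gamma^{-\theta-5}|\bv f'|_{\sigma_0}
  \le3\sqrt n\,\Gamma^{-5}\le\Gamma^{-4}. \qedhere
\]
\end{proof}

For a separated set $\mathcal T$ of critical numbers, we use the lemma in two
ways.
\begin{itemize}
\item \emph{Forward:} increasing order, $\omega_j=\bar x_j$, and $d=2$. Here
$|\cdot|_\sigma=\|\cdot\|_\sigma$.
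\item \emph{Backward:} decreasing order,
$\omega_j(\sigma)=\Gamma^{-\sigma}\bar x_j(\sigma)$, and $d=1$. Here
$|\cdot|_\sigma=\Gamma^\sigma\|\cdot\|_\sigma$.
\end{itemize}
The forward case of the next lemma accounts for the difference between $k/3$
and $k/2$. If the coordinates inside and outside $\mathcal A$ interact only
through a line, then parts of two different solutions can be joined.

\begin{lemma}[Blocks of type (II) are small]\label{lem:small}
In both applications, a block of type (II) has at most $6(\alpha+10)$ elements.
\end{lemma}

\begin{proof}
For $\sigma$ in the block, write
$\bv f^\sigma=\sum_{j\in\mathcal A}x_j^\sigma\bv a_j
=-\sum_{j\notin\mathcal A}x_j^\sigma\bv a_j$.

\medskip\noindent\textbf{Backward.}
Here $W=\{\bv 0\}$, and (II) applied to $\Gamma^{-\sigma}\bv x^\sigma$ gives
$\|\bv f^\sigma\|_\sigma\le\Gamma^{-4}$. Since $\omega_\ig=1$ on $\mathcal T$,
we have $\ig\in\mathcal A$. Let $\sigma^+$ be the largest number in the block.
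For $j\in\mathcal A\cap J_1$,
\[
  x_j^\sigma\le\Gamma^\sigma\omega_j(\sigma^*)
  \le\Gamma^{\sigma+\theta}\omega_j(\sigma^+)\le\Gamma^{\sigma+\theta-\sigma^+}.
\]
If $\sigma\le\sigma^+-\theta-2$, then setting the coordinates of
$\bv x^\sigma$ in $\mathcal A$ to zero contradicts Lemma~\ref{lem:copy}. The
block therefore has at most $\theta+2$ elements.

\medskip\noindent\textbf{Forward.}
If $\ig\in\mathcal A$, the block lies in $[\sigma^*-\theta,\sigma^*]$ and has
at most $\theta+1$ elements. Assume $\ig\notin\mathcal A$. For every $\sigma$
in the block,
\begin{equation}\label{eq:tiny}
  x_j^\sigma\le\Gamma^{-\theta}\bar x_j(\sigma^*)\le\Gamma^{-5},
  \qquad j\in J_1\setminus\mathcal A .
\end{equation}
Apply Lemma~\ref{lem:copy} to the vector that equals $\bv x^\sigma$ on
$\mathcal A$ and zero elsewhere. It gives
$\|\bv f^\sigma\|_\sigma>\Gamma^{-2}$. Let $\bv w^\sigma\in W$ be supplied by
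(II) for $\bv x^\sigma$, and let $\sigma^-$ be the smallest number in the
block. Then
\[
  \Gamma^{-3}\le\|\bv w^\sigma\|_\sigma\le\|\bv w^\sigma\|_{\sigma^-}
  \le\Gamma^{\theta+1}.
\]
In particular, $W$ is a line. Group the elements $\sigma$ according to the
direction of $\bv w^\sigma$ on this line and the integer
$\lfloor\log_\Gamma\|\bv w^\sigma\|_{\sigma^-}\rfloor$. There are at most
$2(\theta+5)$ groups.

Suppose that $\sigma$ and $\sigma'\le\sigma-3$ belong to the same group. Then
$\bv w^\sigma=\rho\bv w^{\sigma'}$ with $0<\rho<\Gamma$. Define
\[
  y_j=\begin{cases}x_j^\sigma,&j\in\mathcal A,\\
  \rho x_j^{\sigma'},&j\notin\mathcal A.\end{cases}
\]
We have $y_\ig=\rho\Gamma^{\sigma'}\le\Gamma^{\sigma-2}$, and~\eqref{eq:tiny}
gives $|y_j-x_j^\sigma|\le\Gamma^{-4}$ on $J_1$. Moreover,
\[
  \sum_jy_j\bv a_j=\bv f^\sigma-\rho\bv f^{\sigma'}
  =(\bv f^\sigma-\bv w^\sigma)-\rho(\bv f^{\sigma'}-\bv w^{\sigma'}).
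\]
Since $\|\cdot\|_\sigma\le\|\cdot\|_{\sigma'}$, this vector has $\sigma$-norm
at most $(1+\Gamma)\Gamma^{-4}\le\Gamma^{-2}$. This contradicts
Lemma~\ref{lem:copy}. Each group thus has at most three elements, and the
block has at most $6(\theta+5)=6(\alpha+10)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Let $\mathcal T$ be a separated set of critical numbers. Put
$\alpha_i=13\cdot2^i-11$, so that $\alpha_0=2$ and
$\alpha_{i+1}=2\alpha_i+11$. Say that a subset of $\mathcal T$ has
\emph{level $i$} if it has a forward $\alpha_i$-stable subspace of dimension
$2i+1$ and a backward $\alpha_i$-stable subspace of dimension $i+1$.

\medskip\noindent\textbf{The set $\mathcal T$ has level $0$.}
We have $\|\bv a_\ih\|_\sigma\le1$. By the first equation in~\eqref{eq:cone},
every representation $\bv a_\ih=\sum_j\xi_j\bv a_j$ has
$\sum_{j\in J_1}|\xi_j|\ge1$. Hence $\|\bv a_\ih\|_\sigma\ge n^{-1/2}$, and the
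span of $\bv a_\ih$ is forward $2$-stable. Likewise,
$\Gamma^\sigma\|\bv a_\ig\|_\sigma\le1$ on $\mathcal T$. Setting the coordinate
$\ig$ of $\bv x^\sigma$ to zero and applying Lemma~\ref{lem:copy} gives
$\Gamma^\sigma\|\bv a_\ig\|_\sigma>\Gamma^{-2}$. Thus the span of $\bv a_\ig$
is backward $2$-stable.

\medskip\noindent\textbf{Sets of level $\ell+1$ are small.}
The two dimensions sum to $3\ell+5>k+2$, so the subspaces share a vector
$\bv f\ne\bv 0$. With $\alpha=\alpha_{\ell+1}$, any two elements
$\sigma,\sigma'$ of the set satisfy
\[
  \Gamma^{\sigma}\|\bv f\|_{\sigma}\le\Gamma^{\alpha+\sigma'}\|\bv f\|_{\sigma'}
  \le\Gamma^{2\alpha+\sigma'}\|\bv f\|_{\sigma}.
\]
The set therefore has at most $2\alpha+1\le52\cdot2^\ell$ elements.

\medskip\noindent\textbf{Recursion.}
Apply Lemma~\ref{lem:split} in both directions to a set of level $i\le\ell$.
The common refinement of the two partitions has at most $4n+4$ pieces. Each
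piece either has level $i+1$ or lies in a block of type (II). In the latter
case, it has at most $6(\alpha_i+10)\le78\cdot2^\ell$ elements by
Lemma~\ref{lem:small}, and we do not split it again. After $\ell+1$ rounds, we
obtain $|\mathcal T|\le78\cdot2^\ell(4n+4)^{\ell+1}\le N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

A \emph{chain} is a sequence of vertices $\bv p^1,\ldots,\bv p^C$ of
$\mathcal U$ with positive gaps $\delta_1,\ldots,\delta_C$ such that, for every
$i<C$, we have $\delta_{i+1}\le\delta_i/2$ and $\bv p^{i+1}$ minimizes
$\bv p^\top\bv u$ over $\mathcal U$ for some $\bv u$ with
$\|\bv u-\bv v\|_\infty\le\delta_i$.

Put $\Gamma_q=(4n^2)^{2^q}$ and $\rho_i=\delta_i/\delta_{i+1}$. The
\emph{class} of an index $i<C$ is the least integer $q\ge0$ with
$\rho_i\le\Gamma_q$. Let $Q$ be the number of positive classes that occur.

\begin{lemma}[Length of a chain]\label{lem:chain}
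Every chain satisfies $C\le1+(\lceil\log_2\Gamma_0\rceil+2Q)N$ and $Q=O_k(S)$.
\end{lemma}

\begin{proof}
If $i$ has class $q$, then $\log_{\Gamma_q}\delta_{i+1}$ is
$\Gamma_q$-critical. For $i<i'$, we have
$\delta_{i+1}/\delta_{i'+1}\ge\rho_{i'}$. In a class $q\ge1$, all ratios
$\rho_i$ exceed $\Gamma_{q-1}=\Gamma_q^{1/2}$, so taking every second index
gives a separated set. By Proposition~\ref{prop:critical}, the class has at
most $2N$ indices. In class $0$, all ratios are at least two, and we take
every $\lceil\log_2\Gamma_0\rceil$-th index instead. This proves the first
bound. Appendix~\ref{app} proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that the algorithm stops at iteration $t^\star$.
By~\eqref{eq:standard}, $g_t>0$ for all $t\le t^\star-2$. Consider the
multiples $t$ of $T_\gamma$ in this range, and assign each to a state $s$ with
$\gap_s(\bv p_s^{t+1})=g_t$. For two such indices $t<t'$,
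\[
  g_{t'}\le E_{t'}\le\gamma^{T_\gamma-1}E_{t+1}
  \le\frac{\gamma^{T_\gamma}}{1-\gamma}\,g_t<\frac{g_t}2 .
\]
Since $\bv p_s^{t'+1}$ is a minimizer at $\bv u^{t'}$, the vertices
$\bv p_s^{t+1}$ assigned to one state form a chain in $\mathcal U_s$.

By Cramer's rule, the vertices and the value $\bv v$ have bit length polynomial
in $L$. So do the ratios $\rho_i$, which gives $Q=O(\log L)$. Together with
Lemma~\ref{lem:chain} and $L\ge S$, this bounds the length of each chain by
$C_{\max}=O_k(S^{\ell+1}\min\{S,\log L\})$. The number of iterations is
$t^\star+1\le T_\gamma SC_{\max}+2$.
\end{proof}

\section{Consequences}\label{sec:cons}

In \cite[Section~4]{ZY}, an integer $\mathsf G$ is admissible if every run has
a nonnegative sequence $(g'_t)$ with $g'_t\le E_t$ and
$E_{t+1}\le\gamma g'_t/(1-\gamma)$ whose positive terms have at most
$\mathsf G$ distinct values of $\lfloor\log_2g'_t\rfloor$. It is shown there
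that a run then has at most $\mathsf GT_\gamma+2$ iterations.

\begin{corollary}[The best value of $\mathsf G$]
Fix $k\ge2$ and a rational $\gamma\in(0,1)$, and let Algorithm~1 select
vertices. Every $k$-constraint RMDP admits
$\mathsf G=O(S^{\ell+2}\min\{S,\log L\})$, and some instances of polynomial
encoding length require $\mathsf G=\Omega(S^{\ell+2})$.
\end{corollary}

\begin{proof}
By~\eqref{eq:standard}, we may take $g'_t=g_t$, and $g'_t=0$ after termination.
Theorem~\ref{thm:upper} bounds the number of positive terms. The lower bound
follows from Theorem~\ref{thm:lower}.
\end{proof}

Theorem~\ref{thm:lower} also allows $k$ to grow. With $m=2$, it gives more than
$2^\ell$ iterations on $6\ell+11$ states, using coefficients of exponential bit
length.

\begin{corollary}[Turn-based stochastic games]
Consider the strategy iteration of \cite[Algorithm~3]{ZY} for games with fixed
rewards and transition sets of the form~\eqref{eq:set}, and suppose that it
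selects vertices. The bound of Theorem~\ref{thm:upper} holds for the number of
strategy updates and for the number of iterations in each evaluation. For
fixed $k\ge2$ and $\gamma$, each of these two numbers can be
$\Omega(S^{\ell+2})$.
\end{corollary}

\begin{proof}
During an evaluation, the maximizing states have a single choice and hence zero
gap. The proof of Theorem~\ref{thm:upper} therefore applies unchanged.

For a maximizing strategy $\pi$ with Bellman operator $\mathcal B_\pi$ and
value $\bv v^\pi$, the game value $\bv v^\star$ satisfies
$\bv v^\pi\le\mathcal B_\pi\bv v^\star\le\bv v^\star$. Together with
contraction, this gives
\[
  \|\bv v^\star-\mathcal B_\pi\bv v^\star\|_\infty
  \le\|\bv v^\star-\bv v^\pi\|_\infty
  \le\frac{\|\bv v^\star-\mathcal B_\pi\bv v^\star\|_\infty}{1-\gamma}.
\]
Each update multiplies the error by at most $\gamma$
\cite[Section~5.3]{ZY}. Thus~\eqref{eq:standard} holds for the updates, with
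gaps measured at $-\bv v^\star$, and the same proof applies.

For the lower bounds, take the instance of Theorem~\ref{thm:lower}. Give all
states to the minimizer, or negate the rewards and give all states to the
maximizer.
\end{proof}

\section{Concluding remarks}

At fixed discount and for fixed $k\ge2$, the worst-case number of iterations
needed to evaluate a policy is $S^{\lfloor k/3\rfloor+2}$, up to a factor
$O(\min\{S,\log L\})$. We do not know whether this factor is necessary. It
enters only because Proposition~\ref{prop:critical} is applied once for each
class of ratios. For inputs of unrestricted length, we therefore locate the
exponent only between $\lfloor k/3\rfloor+2$ and $\lfloor k/3\rfloor+3$.

Our parameter counts linear inequalities in the transition probabilities. A
weighted $\ell_1$ or Wasserstein ball generally needs many of them, so
Theorem~\ref{thm:upper} does not cover intersections of $k$ such balls. It
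would be interesting to determine the exponent for those sets.

\appendix
\section{Completion of the proof of Lemma~\ref{lem:chain}}\label{app}

\begin{lemma}[Rapidly growing values of rational functions]\label{lem:pigeon}
Let $F_i,G_i$, $1\le i\le M$, be integer polynomials in $d\ge1$ variables.
Suppose that each has degree at most $D$ and that the absolute values of its
coefficients sum to at most $H$. Suppose also that, at some real point, all
$G_i$ are nonzero and the values $z_i=F_i/G_i$ satisfy $z_1>2^M$ and
$z_{i+1}\ge z_i^2$. Then $M=O(d)$, with a constant depending only on $D$
and~$H$.
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\ldots,M\}$, put $z^I=\prod_{i\in I}z_i$ and
$P_I=\prod_{i\in I}F_i\prod_{i\notin I}G_i$. Induction gives
$z_i\ge z_1\prod_{j<i}z_j$. By considering the largest index at which two sets
differ, we see that any two of the $2^M$ numbers $z^I$ differ by a factor
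greater than $2^M$. No nontrivial combination of them with coefficients in
$\{-1,0,1\}$ vanishes, since its largest term exceeds the sum of the others.
At the given point, $P_I=z^I\prod_iG_i$. Hence the $2^{2^M}$ sums of
subfamilies of $(P_I)$ are distinct polynomials.

Each of these sums has degree at most $DM$ and integer coefficients of absolute
value at most $(2H)^M$. Counting such polynomials gives
\[
  2^M\le\binom{DM+d}{d}\log_2\bigl(2(2H)^M+1\bigr)
  \le\Bigl(e\Bigl(\frac{DM}d+1\Bigr)\Bigr)^d\bigl(M\log_2(2H)+2\bigr).
\]
Taking logarithms and dividing by $d$ yields $M/d=O(\log(2+M/d))$. Thus $M/d$
is bounded.
\end{proof}

We now show that $Q=O_k(S)$. After slack variables are added, each vertex of
$\mathcal U$ is a basic solution of a system with $k+1$ independent equations.
Regard the entries of $\bv B$, $\bv c$, and $\bv v$ as $d=kS+k+S$ variables.
By Cramer's rule, the objective value of a vertex is a quotient of integer
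polynomials in these variables, with degrees and coefficient sums bounded in
terms of $k$. Each gap is a difference of two such values. Hence each $\rho_i$
is a quotient of the same kind, whose denominator does not vanish at the given
data.

Assume $Q\ge1$, and discard the lowest $\lceil\log_2Q\rceil$ positive classes
that occur. Every remaining class $q$ has $2^{q-1}\ge Q$, so its ratios exceed
$\Gamma_{q-1}\ge2^Q$. Choose one ratio from every second remaining class, in
increasing order. Each chosen ratio is at least the square of the preceding
one, because $\Gamma_{q+1}=\Gamma_q^2$. Lemma~\ref{lem:pigeon} applies with
\[
  \frac{Q-\lceil\log_2Q\rceil}{2}\le M\le Q
\]
and gives $Q=O_k(S)$. \qed

\end{document}
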